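# A Speed Limit for Periodic Learning Model Predictive Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic learning model predictive controller of Scianca, Rosolia and Borrelli ends each prediction in the convex hull of past cycles and never increases its open-loop cost. We bound the number of cycles needed by any controller with these two properties. We consider linear systems with convex constraints, a convex stage cost that is strongly convex in the input, a nonnegative optimal cost, and a horizon $N$ of at most half the period $P$. For an explicit index $D$ of the task, reaching a given optimal orbit takes at least $D/2-1$ cycles. On every unconstrained linear-quadratic task of order $n\le N-2$, a controller that knows this orbit reaches it within $\pi D+5$ cycles. For a diffusion plant of order at least $P/N$, the lower bound is exponential in $P/N$. For an oscillating chain of $n$ integrators with $N/P\to0$, the best such controller needs $\Theta((P/N)^{n-1/2})$ cycles. The original one needs $\Theta((P/N)^{2n})$, and we compute its exact limiting learning curve.

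## I. Introduction

A machine that repeats a task has many chances to get better at it, but not unlimited ones. A learning controller is useful only if the improvement arrives while the machine is still in service. It therefore matters how many repetitions learning takes.

Iterative learning control [2] and repetitive control [3] use past data to track a given reference. Learning Model Predictive Control (LMPC) [4] needs no reference, and instead turns past data into a terminal set and a terminal cost. Scianca, Rosolia and Borrelli [1] adapted LMPC to continuous periodic operation, with a horizon $N$ much shorter than the period $P$. They proved recursive feasibility and a non-increasing open-loop cost. Their simulations settle within a few cycles, and all of them have two states.

Later work concerns the limit of learning. For iterative tasks, [5] proves optimality under a constraint qualification and shows a suboptimal fixed point without it, and [6] treats periodically correlated disturbances. For periodic economic MPC, [7] relates a periodicity constraint to coordinate descent, and [8] obtains performance guarantees by optimizing a whole artificial orbit online. We know of no bound on the number of cycles needed by the scheme of [1].

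Optimization over overlapping time windows also appears in numerical optimal control, in the leapfrog method [9] and in Schwarz decomposition [10]. It is classical that local corrections remove smooth errors slowly (see [11]). Such analyses concern a fixed iteration. They do not cover a terminal set that mixes all past cycles, or controllers that choose their predictions freely.

In this work we call a controller *admissible* if it keeps the two guarantees of [1], and we ask how fast an admissible controller can be. We assume linear dynamics, convex constraints, a convex cost that is strongly convex in the input, a nonnegative optimal cost, and $N\le P/2$.

- Every admissible controller needs at least $D/2-1$ cycles to reach a given optimal orbit (Theorem 1). Here $D$ is a normalized distance between the initial and the optimal orbit.
- For every unconstrained linear-quadratic task of order $n\le N-2$, some admissible controller needs at most $\pi D+5$ cycles (Theorem 2). The lower bound is thus tight up to absolute constants on each such task.
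- The LMPC itself obeys a second lower bound, which is quadratic in the distance (Theorem 3).
- For controllable time-invariant single-input plants, both lower bounds can be expressed through the poles (Corollary 1).

For a chain of integrators we also obtain the exact asymptotic rate of the LMPC (Theorem 4). With the values $P=100$ and $N=30$ used in [1], there is a sixth-order task on which the LMPC keeps over a quarter of its initial excess cost for $7\times10^7$ cycles.

Several tools are borrowed. The exponent $n-1/2$ comes from the cost of fast controls [12]. Splitting an error into local pieces is standard in subspace correction [11], and the schedule in Theorem 2 is in the spirit of momentum methods [13]. Theorem 4 uses a discrete form of the energy-dissipation argument in [14].

## II. Problem definition

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathcal X_t\subseteq\mathbb R^n,\quad u_t\in\mathcal U_t\subseteq\mathbb R^d,\tag{1}$$
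with a real-valued stage cost $h_t(z_t)$, where $z_t=(x_t,u_t)$. All data are $P$-periodic. Cycle $m$ is the interval $[mP,(m+1)P)$, and the *phase* of $t$ is $t\bmod P$. The goal is to minimize $J(z)=\sum_{k=0}^{P-1}h_k(z_k)$ over feasible $P$-periodic trajectories.

**Assumption 1.** The sets $\mathcal X_t$ and $\mathcal U_t$ are closed and convex. There are $P$-periodic matrices $H_t\succeq\operatorname{diag}(0,I_d)$ such that $h_t(z)-|z|_t^2$ is convex, where $|z|_t^2=z^\top H_tz$.

**Assumption 2.** During cycle $0$ the system follows a feasible $P$-periodic trajectory $z^0$, with cost $J^0$. An optimal $P$-periodic trajectory $z^*$ exists, and its cost satisfies $0\le J^*<J^0$. The horizon satisfies $2\le N\le P/2$.

If there are several optimal trajectories, $z^*$ may be any of them. The identity block in Assumption 1 only fixes the scale of the cost.

We will use a standard inequality. Let $\mathcal Q$ be a positive semidefinite quadratic form, let $F-\mathcal Q$ be convex, and let $\bar y$ minimize $F$ on a convex set. Then every $y$ in that set satisfies
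$$F(y)-F(\bar y)\ge \mathcal Q(y-\bar y).\tag{2}$$

## III. Controller Design

In this section we recall the controller of [1] and define the class of controllers to which we compare it. We then introduce the distance that governs their speed.

### A. LMPC Formulation

At time $t\ge P$, a *plan* consists of two objects. The first is a feasible prediction $z_{t|t},\dots,z_{t+N-1|t}$ of (1) with $x_{t|t}=x_t$. The second is a set of multipliers $\lambda_j\ge0$ such that
$$x_{t+N|t}=\sum_j\lambda_jx_{t+N-jP},\qquad\sum_j\lambda_j=1.\tag{3}$$
The index $j\ge1$ runs over the stored cycles, so (3) places the terminal state in the convex safe set. The *open-loop cost* of the plan is
$$V_t=\sum_{k=t}^{t+N-1}h_k(z_{k|t})+\sum_j\lambda_j\sum_{k=t+N-jP}^{t-1}h_k(z_k).\tag{4}$$
The last inner sum is the return-cost of [1]. The LMPC minimizes (4) over all plans and applies $u_t=u_{t|t}$. By (2), its optimal input sequence is unique.

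For $t<P$ we set $z_{k|t}=z^0_k$ and $V_t=J^0$. The *excess cost* is $E_t=V_t-J^*$, so that $E_0=J^0-J^*$.

### B. Admissible Controllers

A controller is *admissible* if at every $t\ge P$ it selects a plan with $V_t\le V_{t-1}$ and applies its first input. It need not minimize anything, and it may know $z^*$.

The LMPC is admissible [1, Theorems 1 and 2]. At time $P$, the initial trajectory with $\lambda_1=1$ is a plan of cost $J^0$. At a later time $t$, shift the previous plan, keep its multipliers, and append $\sum_j\lambda_jz_{t+N-1-jP}$. By convexity, this is a plan of cost at most $V_{t-1}$. In both cases we call it the *shifted plan*.

### C. Steering Distance

For $\xi\in\mathbb R^n$ define
$$\|\xi\|_t^2=\min\sum_{k=t-N+1}^{t-1}|w_k|_k^2.\tag{5}$$
The minimum is over unconstrained state-input trajectories $w$ of (1) with state $0$ at time $t-N+1$ and state $\xi$ at time $t$. It is $+\infty$ if there are none.

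The function $\|\cdot\|_t$ is a norm on the subspace where it is finite, and it is $P$-periodic in $t$. If $H_t=\operatorname{diag}(0,I)$ and the $(N-1)$-step reachability Gramian $W_t$ is invertible, then $\|\xi\|_t^2=\xi^\top W_t^{-1}\xi$.

The index of the task is
$$D=\max_t\frac{\|x^0_t-x^*_t\|_t}{\sqrt{E_0}}.$$

## IV. Properties

In this section we show that the safe set can grow only by a bounded steering distance per cycle. We then show that this speed is attainable up to a constant on unconstrained linear-quadratic tasks, and we derive a further bound for the LMPC.

### A. Speed limit

**Lemma 1.** *Let Assumptions 1 and 2 hold. Every plan at time $t\ge P$ satisfies*
$$\sum_{k=t+N-P}^{t-1}|z_k-z_k^*|_k^2+\sum_{k=t}^{t+N-1}|z_{k|t}-z_k^*|_k^2\le E_t.$$
*Moreover, $\sum_{k=0}^{P-1}|z^0_k-z^*_k|_k^2\le E_0$.*

*Proof.* The functions $g_k(z)=h_k(z)-|z-z^*_k|_k^2$ are convex. By (2), their sum over one period of any feasible periodic trajectory is at least $J^*$. This gives the second claim.

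Let $\hat z$ be the closed-loop trajectory before time $t$, followed by the prediction. Put $\mu=\sum_jj\lambda_j\ge1$ and
$$\bar z_\tau=\frac1\mu\sum_j\lambda_j\sum_{i=0}^{j-1}\hat z_{\tau-iP},\qquad t+N-P\le\tau<t+N.$$
This is a convex combination of feasible trajectories, so it is feasible. It is also periodic, because (3) gives
$$\bar x_{t+N}-\bar x_{t+N-P}=\frac1\mu\sum_j\lambda_j\,(x_{t+N|t}-x_{t+N-jP})=0.$$
Jensen's inequality now yields
$$V_t-\sum_j\lambda_j\sum_{k=t+N-jP}^{t+N-1}|\hat z_k-z_k^*|_k^2\ \ge\ \mu\sum_\tau g_\tau(\bar z_\tau)\ \ge\ \mu J^*\ \ge\ J^*.$$
Keeping only the terms with $k\ge t+N-P$ proves the first claim. ∎

**Theorem 1 (Speed limit).** *Let Assumptions 1 and 2 hold, and let (1) be driven by any admissible controller. Then*
$$\|x_t-x^0_t\|_t\le2\lfloor t/P\rfloor\sqrt{E_0}\qquad\forall t\ge0.\tag{6}$$
*In particular, if $x_t=x^*_t$ for all $t\ge T$, then $T/P\ge D/2-1$.*

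*Proof.* For $t\ge P$, let $r_t=\|x_t-x_{t|t-N}\|_t$. The point $x_{t|t-N}$ is a convex combination of earlier states with the same phase. Since $\|\cdot\|_t$ is convex and periodic,
$$\|x_t-x_t^0\|_t\le r_t+\max_{j\ge1}\|x_{t-jP}-x^0_{t-jP}\|_{t-jP}.$$
The left-hand side vanishes in cycle $0$, so by induction
$$\|x_t-x^0_t\|_t\le\sum_{i=0}^{\lfloor t/P\rfloor-1}r_{t-iP}.\tag{7}$$

Put $s=t-N$. The first input planned at time $s$ was applied. Hence $z_k-z_{k|s}$ is a trajectory with zero state at time $s+1$, and it can be used in (5). Therefore
$$r_t\le\Big(\sum_{k=s+1}^{t-1}|z_k-z_k^*|_k^2\Big)^{1/2}+\Big(\sum_{k=s+1}^{t-1}|z_{k|s}-z_k^*|_k^2\Big)^{1/2}\le\sqrt{E_t}+\sqrt{E_s},$$
by Lemma 1 and $N\le P/2$. Thus $r_t\le2\sqrt{E_0}$, and (7) gives (6).

For the last claim, apply (6) at a time $t\in[T,T+P)$ whose phase attains the maximum in $D$. ∎

**Remark 1.** The proof uses only $V_t\le J^0$, so allowing temporary increases of the cost below this level does not help. Approximate convergence is also slow: by (6), the largest value of $\|x_t-x^*_t\|_t$ over a cycle cannot be halved before cycle $D/4$.

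### B. Attaining the speed limit

**Theorem 2 (Tightness, linear-quadratic tasks).** *Let Assumptions 1 and 2 hold. Suppose that there are no constraints, that each $h_t-|\cdot|_t^2$ is affine, that $N\ge n+2$, and that $D<\infty$. Then some admissible controller achieves $z_t=z_t^*$ and $E_t=0$ for all $t\ge(\pi D+5)P$.*

*Proof.* We split the initial error into pieces that each fit inside one horizon. We then remove the pieces gradually, using the cost already saved to pay for faster progress.

On $P$-periodic sequences let $\langle y,y'\rangle=\sum_{k=0}^{P-1}y_k^\top H_ky'_k$, with seminorm $\|\cdot\|$. By optimality of $z^*$, every periodic trajectory $y$ satisfies $J(z^*+y)=J^*+\|y\|^2$. Put $e=z^0-z^*$, so that $\|e\|^2=E_0$. Put $G=2D+1$.

*Step 1: splitting the error.* For $j\in\mathbb Z$, let $w^j$ attain (5) for the state of $e$ at time $j+N-1$, chosen periodically in $j$. Regard $w^j$ as a periodic sequence that vanishes outside the phases $j,\dots,j+N-2$. Then $\|w^j\|\le D\sqrt{E_0}$. Let $e^j$ equal $e$ at phase $j+N-1$ and vanish elsewhere, and set
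$$b^j=w^j+e^j-w^{j+1}.$$
Between times $j$ and $j+N$, both $w^j+e^j$ and $w^{j+1}$ lead from state $0$ to the state of $e$ at time $j+N$. So $b^j$ leads from $0$ to $0$. It is therefore a periodic trajectory, supported on the phases $j,\dots,j+N-1$. Sums of consecutive $b^j$ telescope, which gives
$$\sum_{i=t-P+1}^tb^i=e,\qquad\Big\|\sum_{i=j}^tb^i\Big\|\le G\sqrt{E_0}\quad(t-P<j\le t).\tag{8}$$

*Step 2: the schedule.* Removing a single piece may raise the cost, so we need a clock that pauses at such times. Define $c_j$ and $\theta_j$ by
$$c_j-c_{j-1}=\langle e,b^j\rangle/E_0,\qquad\theta_j=\min_{i\ge j}c_i.$$
By (8), $c_{j+P}=c_j+1$, so the minimum exists. Fix the additive constant by $\theta_{P-1}=0$. The sequence $\theta$ is nondecreasing, and
$$\theta_{j+P}=\theta_j+1,\qquad\theta_j\le c_j,\qquad\theta_{j-1}<\theta_j\ \Rightarrow\ \theta_{j-1}=c_{j-1}.\tag{9}$$
Let $\psi(s)$ equal $1$ for $s\le0$, $\cos(s/G)$ for $0\le s\le\pi G/2$, and $0$ afterwards. Set
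$$y^t=\sum_{j=t-P+1}^t\psi(\theta_j)\,b^j.$$
Then $y^{P-1}=e$. Also $y^t=0$ for $t\ge T:=(\lceil\pi G/2\rceil+2)P$, and $T\le(\pi D+5)P$.

At time $t\ge P$, predict along $z^*+y^t$ and take $\lambda_1=1$. The difference $y^t-y^{t-1}$ is a multiple of $b^t$. It changes neither the current state nor the phases outside the horizon. By induction, $z^*+y^t$ passes through $x_t$ and agrees with the closed loop at times $t+N-P,\dots,t-1$. The prediction is therefore a plan, and $E_t=\|y^t\|^2$.

*Step 3: the cost never exceeds $J^0$.* Let $I=[\theta_t-1,\theta_t]$, $a=\psi(\theta_t-1)\ge0$ and $\bar\psi=\int_I\psi$. Summation by parts gives $y^t=ae-p$, where
$$p=\sum_{j=t-P+1}^t\big(\psi(\theta_{j-1})-\psi(\theta_j)\big)\sum_{i=j}^tb^i.$$
The coefficients are nonnegative, so (8) gives $\|p\|\le\sqrt{E_0}\int_IG|\psi'|$. If the $j$th coefficient is nonzero, (9) gives $c_t-c_{j-1}\ge\theta_t-\theta_{j-1}$. Hence
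$$\frac{\langle e,p\rangle}{E_0}=\sum_j\big(\psi(\theta_{j-1})-\psi(\theta_j)\big)(c_t-c_{j-1})\ge\int_I|\psi'(s)|(\theta_t-s)\,ds=a-\bar\psi.$$
Since $a^2-2a(a-\bar\psi)\le\bar\psi^2$, we obtain
$$\frac{\|y^t\|^2}{E_0}\le\Big(\int_I\psi\Big)^2+\Big(\int_IG|\psi'|\Big)^2\le\int_I\big(\psi^2+G^2\psi'^2\big)\le1.$$

*Step 4: monotonicity.* Since $N-1>n$, some nonzero input sequence on the times $t+1,\dots,t+N-1$ steers $0$ to $0$. Adding a multiple of it to the prediction changes neither the applied input nor the terminal state. The cost is a strictly convex quadratic function of the multiple. For $t<T$, Step 3 therefore lets us choose the multiple so that $V_t=J^0$. For $t\ge T$ we leave $V_t=J^*$. The closed loop is unchanged, and $V_t$ is non-increasing. ∎

**Remark 2.** This controller is built from $z^*$, so it is a benchmark and not a reference-free design. It shows that on these tasks the two guarantees of [1] imply no bound stronger than Theorem 1, apart from constants.

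### C. Speed of the LMPC

The benchmark spends its savings on speed. The LMPC minimizes the open-loop cost at every step, and its displacement can then grow only as the square root of the number of cycles.

**Theorem 3 (Speed limit, LMPC).** *Let Assumptions 1 and 2 hold, and let (1) be driven by the LMPC. If $\mathcal I$ consists of $P$ consecutive times in $[0,(m+1)P)$, then*
$$\sum_{t\in\mathcal I}\|x_t-x_t^0\|_t^2\le m(N-1)^2E_0.\tag{10}$$
*In particular, if $\|x_t-x_t^*\|_t\le\frac12\|x^0_t-x_t^*\|_t<\infty$ throughout cycle $m$, then*
$$m\ \ge\ \frac{\sum_{t=0}^{P-1}\|x^0_t-x^*_t\|_t^2}{4(N-1)^2E_0}\ \ge\ \frac{D^2}{4(N-1)^2}.$$

*Proof.* Let $\delta_s=V_{s-1}-V_s\ge0$. By Lemma 1, $\sum_s\delta_s\le E_0$. Applying (2) to the shifted plan and the optimal plan gives
$$\sum_{k=s}^{s+N-2}|z_{k|s}-z_{k|s-1}|_k^2\le\delta_s.$$
For $s<P$ both sides are zero. The two predictions have the same state at time $s$. Extending their difference by zero to the left, we get
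$$\|x_{t|s}-x_{t|s-1}\|_t\le\sqrt{\delta_s}\qquad(t-N<s<t).$$
Since $x_{t|t-1}=x_t$, it follows that $r_t\le\sum_{s=t-N+1}^{t-1}\sqrt{\delta_s}$.

Insert this in (7). There are at most $m(N-1)$ terms, so Cauchy–Schwarz gives
$$\|x_t-x_t^0\|_t^2\le m(N-1)\sum_{s:\ 1\le(t-s)\bmod P\le N-1}\delta_s.$$
As $t$ runs over $\mathcal I$, each $s$ is counted $N-1$ times. This proves (10). The last claim follows from the triangle inequality. ∎

### D. Slow poles

We now turn the distance bounds into bounds on the cost.

**Corollary 1 (Bounds from the poles).** *Let Assumptions 1 and 2 hold, with $d=1$ and a constant controllable pair $(A,B)$. Let $\rho_1,\dots,\rho_r$ be any $r\ge1$ eigenvalues of $A$ in the closed unit disc, repeated at most according to multiplicity. For $\zeta$ with $\zeta^P=1$, put*
$$\kappa=\frac{\big|\sum_{k=0}^{P-1}\zeta^{-k}(u_k^0-u_k^*)\big|}{\sqrt{PE_0}},\qquad\Gamma=\frac{(r-1)!\,(P/N)^{r-1/2}}{\prod_{i=1}^r\big(2+P|\zeta-\rho_i|\big)}.$$
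*Then every admissible controller satisfies*
$$\sqrt{2E_{mP}/E_0}\ \ge\ \kappa-\frac{2(m+r)}{\Gamma}\qquad\forall m\ge1.\tag{11}$$
*For the LMPC, the numerator $2(m+r)$ may be replaced by $N\sqrt{(m+r)/P}$.*

*Proof.* Let $\chi(\nu)=\prod_i(\nu-\rho_i)$. By controllability, there is a complex row vector $C$ with $C(\nu I-A)^{-1}B=1/\chi(\nu)$. The output $y_t=C(x_t-x_t^0)$ satisfies $\chi(\sigma)y=u-u^0$, where $\sigma$ is the forward shift.

Expanding $1/\chi$ at infinity gives $|CA^kB|\le\binom k{r-1}$. By (5) and Cauchy–Schwarz,
$$|y_t|\le g\,\|x_t-x_t^0\|_t,\qquad g=N^{r-1/2}/(r-1)!.$$

Let $S=P^{-1}\sum_{k=0}^{P-1}\zeta^{-k}\sigma^k$. Then $S(\sigma-\zeta)=\zeta(\sigma^P-1)/P$. So the moduli of the coefficients of $S(\sigma-\rho_i)$ sum to at most $2/P+|\zeta-\rho_i|$. For the polynomial $S^r\chi(\sigma)$, of degree $rP$, they therefore sum to at most $1/(g\Gamma\sqrt P)$.

Evaluate at time $mP$ the identity
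$$S^{r+1}(u^0-u^*)=S^{r+1}(u-u^*)-S^r\chi(\sigma)\,Sy.$$
By periodicity, the left-hand side has modulus $\kappa\sqrt{E_0/P}$.

For $t\ge mP$, Lemma 1 at times $t+P-N$ and $t+P-1$ gives $\sum_{k=t}^{t+P-1}(u_k-u_k^*)^2\le2E_{mP}$. So the first term on the right has modulus at most $\sqrt{2E_{mP}/P}$.

For $t\le(m+r)P$, (6) gives $|(Sy)_t|\le2g(m+r)\sqrt{E_0}$. For the LMPC, (10) gives $|(Sy)_t|\le gN\sqrt{(m+r)E_0/P}$. Multiplying by $1/(g\Gamma\sqrt P)$ bounds the second term and proves both claims. ∎

## V. Examples

We apply the results to two unconstrained systems with $H_t=\operatorname{diag}(0,1)$. Their costs are modelled on the first two simulations of [1].

### A. Diffusion plant

Let $r=P/N\ge2$ be an integer, and let $n\ge r$. Take $A=\operatorname{diag}(e^{-i^2/P})_{i=1}^n$, which has the sampled spectrum of a heated rod. Let $B$ be a column with no zero entry, and let $C_0$ be a row with $C_0(I-A)^{-1}B=1$. The cost is $h_t=(C_0x-1)^2+u^2$, and the initial trajectory is rest at the origin.

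Averaging over phases shows that a steady state is optimal. Hence $u^*=1/2$ and $J^*=E_0=P/2$. With $\zeta=1$ we get $\kappa=1/\sqrt2$. We now use three elementary bounds:
$$P(1-e^{-i^2/P})\le i^2,\qquad\prod_{i\ge1}\Big(1+\frac2{i^2}\Big)=\frac{\sinh(\pi\sqrt2)}{\pi\sqrt2}<10,\qquad r!\le e\,r^{r+1/2}e^{-r}.$$
They give
$$\Gamma\ge\frac{(r-1)!\,r^{r-1/2}}{10\,(r!)^2}\ge\frac{e^r}{28r^2}.$$
By (11), an admissible controller can reach $E_{mP}\le E_0/16$ only if
$$m\ \ge\ \frac{e^{P/N}}{160\,(P/N)^2}-\frac PN.$$
The number of cycles is thus exponential in $P/N$, although the plant is stable and the task is set-point regulation.

### B. Chain of integrators: the best admissible controller

Let $A$ have ones on its diagonal and first superdiagonal and zeros elsewhere, and let $B=(0,\dots,0,1)^\top$. Assume $n+1\le N\le P/2$. Put $\omega=2\pi/P$ and $\zeta=e^{\mathrm i\omega}$, and take
$$h_t=u^2+c\quad(c\ge0),\qquad u^0_t=\cos\omega t,\qquad x_t^0=\operatorname{Re}\big[\zeta^t(\zeta I-A)^{-1}B\big].\tag{12}$$
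Then $z^*=0$ is optimal, $J^*=cP$ and $E_0=P/2$.

Apply Corollary 1 with $r=n$. We have $\kappa=1/\sqrt2$ and $\Gamma\ge(n-1)!\,9^{-n}(P/N)^{n-1/2}$. So every admissible controller needs at least $\Gamma/(4\sqrt2)-n$ cycles to reach $E_{mP}\le E_0/16$.

For the converse, number the state components $a=0,\dots,n-1$ starting from the last. Component $a$ of $x_t^0$ has modulus at most $|\zeta-1|^{-a-1}\le P^{a+1}$. The Gramian has entries $W_{ab}=\sum_{k=0}^{N-2}\binom ka\binom kb$.

The scaled matrix $(N^{-a-b-1}W_{ab})$ is positive definite for each $N\ge n+1$. As $N\to\infty$, it tends to the Gram matrix of the functions $s^a/a!$ on $[0,1]$. Its inverse is therefore bounded in terms of $n$ alone, and $D=O_n((P/N)^{n-1/2})$.

Together with Theorem 2, this settles the order. For fixed $n$, $N\ge n+2$ and $N/P\to0$, the best admissible controller needs $\Theta((P/N)^{n-1/2})$ cycles to reduce the excess cost by a factor of $16$, and the same order suffices to remove it entirely.

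### C. Chain of integrators: the LMPC

Define
$$M=\frac{\binom{2n}n}{4\binom{N+n-1}{2n}}\Big(\frac P{2\pi}\Big)^{2n}\ \ge\ \Big(\frac{(2n-1)!}{(n-1)!}\Big)^2\Big(\frac P{2\pi N}\Big)^{2n}.$$
For fixed $n$, $M=\Theta((P/N)^{2n})$. Below, $o(1)$ refers to $N/P\to0$ with $n$ fixed, and is uniform in time and in $c$. Norms without a subscript are Euclidean.

Let $K\subset\mathbb R^N$ be the space of input sequences that steer $0$ to $0$. It is the orthogonal complement of the polynomials of degree less than $n$ on $\{0,\dots,N-1\}$. Let $q=(q_0,\dots,q_{N-1})$ be the projection onto $K$ of the last coordinate vector, scaled to unit length. Put $Q(\nu)=\sum_kq_k\nu^k$ and $\gamma=|Q(\zeta)|^2$.

**Lemma 2.** *We have $\|q\|_1\le n+1$ and $1-o(1)\le4\gamma M\le1$.*

*Proof.* The discrete Chebyshev polynomials $T_0,\dots,T_{N-1}$ are orthogonal on $\{0,\dots,N-1\}$. In the normalization of [15, §2.8], $T_j$ has leading coefficient $\binom{2j}j$, and
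$$\sum_kT_j(k)^2=\frac{(N+j)!}{(2j+1)(N-j-1)!},\qquad T_j(N-1)=\frac{(N-1)!}{(N-1-j)!}.$$
Let
$$s_j=\frac{(N-1)!^2}{(N+j-1)!\,(N-j-1)!},$$
so that $s_0=1$. For $j<n$,
$$\frac{T_j(N-1)^2}{\|T_j\|^2}=\frac{(2j+1)s_j}{N+j}=s_j-s_{j+1}.$$
Hence the projection defining $q$ has squared length $s_n$, and $q_{N-1}^2=s_n$. The other entries of $q$ have total squared length $1-s_n\le n^2/N$. Cauchy–Schwarz gives $\|q\|_1\le n+1$.

Since $q\in K$, we can write $Q(\nu)=(\nu-1)^nR(\nu)$. Using $T_n\in K$, we find
$$R(1)=\frac1{n!}\sum_kq_kk^n=\frac{T_n(N-1)}{n!\binom{2n}n\sqrt{s_n}},\qquad R(1)^2=\frac{\binom{N+n-1}{2n}}{\binom{2n}n}=\frac1{4M\omega^{2n}}.$$

The entries $q_0,\dots,q_{N-2}$ are values of a polynomial of degree less than $n$. So $q$ has at most $n$ sign changes. Multiplying a nonzero real polynomial by $\nu-1$ adds at least one sign change to its coefficients, as in the proof of Descartes' rule. The coefficients of $R$ therefore have a single sign, and
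$$R(1)\cos(\pi N/P)\le|R(\zeta)|\le R(1).$$
The claim follows from $|\zeta-1|=2\sin(\omega/2)$. ∎

**Theorem 4 (Learning curve of the LMPC).** *Consider the task (12), with $n+1\le N\le P/2$, under the LMPC with its full convex safe set.*

*(i) For fixed $n$ and $N/P\to0$, uniformly in $m\ge0$ and $c\ge0$,*
$$E_{(m+1)P}/E_0=e^{-m/M}+o(1).$$

*(ii) If $n\ge2$, $N\le P/3$ and $c\ge3/2$, then $E_{(m+1)P}>E_0/4$ for all $0\le m\le M$.*

*Proof.* We first prove both claims for the *restricted scheme*, which minimizes (4) with $\lambda_1=1$. We then show that the LMPC gains nothing from older cycles.

*Step 1: a rank-one recursion.* Let $v^t\in\mathbb R^P$ list by phase the last $P-N$ applied inputs and the $N$ inputs planned at time $t$, all divided by $\sqrt{E_0}$. Then $\|v^t\|^2=E_t/E_0$. Before time $P$, $v^t$ is the unit vector $f=u^0/\sqrt{E_0}$.

Let $K_t$ and $q^t$ be the copies of $K$ and $q$ on the phases $t,\dots,t+N-1$. The restricted scheme minimizes the norm over $v^{t-1}+K_t$. That is, it subtracts from $v^{t-1}$ its projection onto $K_t$.

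For $t>P$, the vector $v^{t-1}$ is orthogonal to $K_{t-1}$. This space contains every element of $K_t$ whose last entry is zero. Within $K_t$, the orthogonal complement of those elements is spanned by $q^t$. We obtain a Kaczmarz iteration:
$$v^t=v^{t-1}-a_tq^t,\qquad a_t=\langle v^{t-1},q^t\rangle\qquad(t>P).$$

Put $\varepsilon_m=\|v^{(m+1)P}\|^2$, $\alpha_m=\langle v^{(m+1)P},f\rangle$ and $\Delta_m=\varepsilon_m-\varepsilon_{m+1}$. Then $\alpha_m^2\le\varepsilon_m$, and $\Delta_m$ is the sum of $a_t^2$ over $(m+1)P<t\le(m+2)P$.

Moreover $\varepsilon_0=\alpha_0=1-\beta$, where $\beta$ is the squared distance, on the first horizon, from $f$ to the polynomials of degree less than $n$. Taylor expansion at the midpoint of that horizon gives
$$\beta\le\frac2P\,\frac{\omega^{2n}}{n!^2}\int_{-N/2}^{N/2}s^{2n}ds=\frac{2N}{(2n+1)P}\,\frac{(\pi N/P)^{2n}}{n!^2}.\tag{13}$$

*Step 2: claim (ii).* Let $b_t=\langle q^t,f\rangle=\sqrt{2/P}\,\operatorname{Re}(\zeta^tQ(\zeta))$. Over any period, $\sum_tb_t^2=\gamma$ and $\sum_tb_tq^t=\gamma f$. Since $\alpha_m-\alpha_{m+1}=\sum_ta_tb_t$,
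$$(\alpha_m-\alpha_{m+1})^2\le\gamma\Delta_m.\tag{14}$$
For $m\le M$, Lemma 2 gives $\gamma m\le1/4$. By (14) and Cauchy–Schwarz,
$$1-\beta\le\alpha_m+\sqrt{\gamma m(1-\varepsilon_m)}\le\sqrt{\varepsilon_m}+\tfrac12\sqrt{1-\varepsilon_m}.$$
Under the hypotheses of (ii), (13) gives $\beta<0.05$. The right-hand side is less than $0.94$ whenever $\varepsilon_m\le1/4$. Hence $\varepsilon_m>1/4$.

*Step 3: claim (i).* Relabel the times that contribute to $\Delta_m$ as $1,\dots,P$. Since $\langle v^t,q^t\rangle=0$, the starting vector $v$ of this block satisfies $\langle v,q^t\rangle=\sum_{s\le t}a_s\langle q^s,q^t\rangle$. Multiplying by $b_t$ and summing gives
$$\gamma\alpha_m=\sum_sa_sg_s,\qquad g_s=\sum_{t=s}^Pb_t\langle q^s,q^t\rangle.$$
For every $s$, we have $\sum_t|\langle q^s,q^t\rangle|\le(n+1)^2$ and $|b_s|\le\sqrt{2\gamma/P}$.

If $N\le s\le P-N+1$, only the terms with $0\le t-s<N$ contribute to $g_s$. Their inner products sum to $\frac12\big(1+(\sum_kq_k)^2\big)=\frac12$. For these terms, $|b_t-b_s|\le\omega N\sqrt{2\gamma/P}$.

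There are only $2N-2$ other values of $s$. Hence $\sum_s(g_s-b_s/2)^2=O_n(\gamma N/P)$, and Cauchy–Schwarz gives
$$4\gamma\alpha_m^2\le(1+o(1))\Delta_m.\tag{15}$$

Let $\eta_m=\alpha_{m+1}-(1-2\gamma)\alpha_m$. Expand $\eta_m^2$ and use (14), (15) and $2\alpha_m(\alpha_m-\alpha_{m+1})\ge\alpha_m^2-\alpha_{m+1}^2$. This gives
$$\eta_m^2/\gamma\le(2+o(1))\Delta_m-2(\alpha_m^2-\alpha_{m+1}^2).$$
Summing, and using $\sum_m\Delta_m\le1$, we get
$$\frac1\gamma\sum_{i<m}\eta_i^2+2(\varepsilon_m-\alpha_m^2)\le2\beta+o(1)=o(1).\tag{16}$$
Both terms on the left are nonnegative. Thus $\varepsilon_m=\alpha_m^2+o(1)$. Since $\gamma\to0$, we also have
$$|\alpha_m-(1-2\gamma)^m\alpha_0|^2\le\frac{\sum_{i<m}\eta_i^2}{4\gamma(1-\gamma)}=o(1).$$
By Lemma 2, $\varepsilon_m=e^{-m/M}+o(1)$.

*Step 4: older cycles do not help.* Let $w^s$ be the input sequence planned by the restricted scheme at time $s$. Let $\bar w^s$ be the sequence actually applied at times $s,\dots,s+N-1$. They steer $x_s$ to $x_{s+N-P}$ and to $x_{s+N}$, respectively. As before, we divide all inputs by $\sqrt{E_0}$ and all costs by $E_0$.

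Take any plan at time $t$, with inputs $w$. For $i\ge1$, put $\Lambda_i=\sum_{j>i}\lambda_j$ and $t_i=t-iP$. The terminal state of the plan is
$$x_{t+N-P}+\sum_i\Lambda_i\,(x_{t_i+N-P}-x_{t_i+N}).$$
Hence $w-w^t-\sum_i\Lambda_i(w^{t_i}-\bar w^{t_i})\in K$. Since $w^t\perp K$,
$$\|w\|^2\ge\|w^t\|^2+2\sum_i\Lambda_i\langle w^t,w^{t_i}-\bar w^{t_i}\rangle.$$
The return-cost of this plan exceeds that of the restricted plan by
$$\sum_i\Lambda_i\big(2c+\|v^{t_i}\|^2-\|w^{t_i}\|^2+\|\bar w^{t_i}\|^2\big).$$
Also $\|\bar w^{t_i}\|^2-2\langle w^t,\bar w^{t_i}\rangle\ge-\|w^t\|^2$. So the restricted plan is optimal among all plans provided that
$$2c+\|v^s\|^2\ge(\|w^t\|+\|w^s\|)^2\qquad\text{for }P-N\le s<t.\tag{17}$$
By uniqueness of the optimal inputs, the two schemes coincide for as long as (17) holds.

If $c\ge3/2$, then (17) always holds, because $\|w^s\|\le\|v^s\|\le1$ and $\|w^t\|\le1$. This completes the proof of (ii).

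Now let $c\ge0$ be arbitrary. For $(m+1)P\le t\le(m+2)P$, Young's convolution inequality and Step 3 give
$$\|v^t-v^{(m+1)P}\|\le\|q\|_1\sqrt{\Delta_m}=o(1).$$
By (16), $\|v^t-\alpha_mf\|=o(1)$. Therefore $\|w^t\|\le\sqrt{2N/P}+o(1)=o(1)$ at all times.

Fix $L>0$. Up to time $(\lceil LM\rceil+1)P$ we have $\|v^s\|^2\ge e^{-L}-o(1)$. So for small $N/P$, (17) holds and the schemes coincide up to that time. Afterwards, monotonicity places both $E_{(m+1)P}/E_0$ and $e^{-m/M}$ in $[0,e^{-L}+o(1)]$. Since $L$ is arbitrary, (i) follows. ∎

The second simulation of [1] uses a double integrator with $P=100$ and $N=30$. For these values and $c\ge3/2$, Theorem 4(ii) applies with the following numbers of cycles.

| Order $n$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| $M$ (rounded) | $3.1$ | $90$ | $5.2\times10^3$ | $7.3\times10^7$ |

## VI. Conclusions

We bounded the speed of every controller that ends its predictions in the convex safe set and keeps the open-loop cost of [1] non-increasing. The lower bound holds for linear systems under Assumptions 1 and 2. It is tight up to absolute constants on every unconstrained linear-quadratic task with $N\ge n+2$. We do not claim tightness when constraints are active.

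On the integrator chain, a different choice of plans can lower the exponent of $P/N$ from $2n$ to $n-1/2$, and no further. On the diffusion plant, no admissible choice avoids an exponential number of cycles. Faster learning on these tasks requires giving up the cost guarantee or using terminal states outside the hull of past cycles, as artificial orbits do [8].

## References

[1] N. Scianca, U. Rosolia, and F. Borrelli, "Learning model predictive control for periodic repetitive tasks," *European Control Conference*, pp. 29–34, 2020. arXiv:1911.07535.

[2] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Systems Magazine*, vol. 26, 2006.

[3] G. Hillerström and K. Walgama, "Repetitive control theory and applications: a survey," *IFAC Proceedings Volumes*, vol. 29, 1996.

[4] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

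[5] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[6] J. Shi, Y. Lian, and C. N. Jones, "Robust learning model predictive control for periodically correlated building control," arXiv:2011.13781, 2020.

[7] B. Houska and M. A. Müller, "Cost-to-travel functions: a new perspective on optimal and model predictive control," *Systems & Control Letters*, vol. 106, 2017.

[8] J. Köhler, M. A. Müller, and F. Allgöwer, "Periodic optimal control of nonlinear constrained systems using economic model predictive control," arXiv:2005.05245, 2020.

[9] C. Y. Kaya and J. L. Noakes, "Leapfrog for optimal control," *SIAM Journal on Numerical Analysis*, vol. 46, 2008.

[10] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," arXiv:2005.06674, 2020.

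[11] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, 1992.

[12] T. I. Seidman, "How violent are fast controls?" *Mathematics of Control, Signals, and Systems*, vol. 1, 1988.

[13] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, 1964.

[14] E. Sandier and S. Serfaty, "Gamma-convergence of gradient flows with applications to Ginzburg–Landau," *Communications on Pure and Applied Mathematics*, vol. 57, 2004.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
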